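# The sharp modulus of continuity of finite-time stabilizers for integrator chains, and of fixed-time stabilizers for the double integrator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A static feedback that stabilizes a smooth system in finite time cannot be Lipschitz. We determine how close to Lipschitz it can be. For an integrator chain of any order, and locally for every smooth control-affine system with controllable linearization, a finite-time stabilizer with concave modulus of continuity $\omega$ near the origin exists if and only if $\int_0^1 ds/\omega(s)<\infty$. Its settling time need not be locally bounded. For the double integrator, a locally bounded settling time, and likewise fixed-time stability, can be obtained if and only if $\int_0^1\log^*(1/s)\,ds/\omega(s)<\infty$, where $\log^*$ is the iterated logarithm. We also give every controllable linear system, for large $K$, a $K$-Lipschitz static feedback with asymptotic decay rate proportional to $K$. On a chain of order $r$, linear feedback achieves at most $K^{1/r}$. These theorems concern unperturbed plants.

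## I. Introduction

Bringing a chain of integrators to rest in finite time is a basic task in the control of mechanical systems [1] and in higher order sliding mode control [2]. Since [3], continuous solutions have mostly relied on fractional powers of the state. Homogeneous controllers of arbitrary order were given in [4], [5], and the Hölder exponent of those in [5] can be taken close to one. Other constructions use implicit Lyapunov functions [6], [7] or optimal control [8]. Fixed-time stability, in which the settling time is bounded over all initial states, was developed in [9], [10].

Laghrouche, Harmouche and Chitour [11] proposed to carry the behavior of the scalar equation $\dot z=-|z|^\alpha\operatorname{sign}z$ over to chains of any order by letting the homogeneity degree depend on the state. A continuous version appears in [12]. This raises the question of how weak the singularity of the controller can be made.

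For one integrator the answer is Osgood's integral test [13], [14]. The test remains necessary in every dimension. Recent work [15] shows that it is sharp when the whole vector field can be assigned, and leaves open what is attainable on a given plant such as the double integrator. We know of no earlier necessary and sufficient condition on the modulus for a chain of order $r\geq2$.

In this paper we show that Osgood's test is also sufficient for finite-time stabilization, at every order. For fixed-time stabilization it is insufficient already at order two, and we find the exact condition in that case.

Section II states the problem and the contributions. Section III constructs the finite-time controller. Section IV treats Lipschitz controllers and fixed-time control of the double integrator. Examples are given in Section V and conclusions in Section VI.

## II. Problem formulation, motivation and contribution

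### A. Problem formulation

Consider the system
$$\dot x=f_0(x)+\sum_{i}u_if_i(x),\qquad x\in\mathbb R^r,\tag{1}$$
with finitely many smooth vector fields and $f_0(0)=0$. We assume:

**(H1)** The linearization of (1) at $x=0$, $u=0$ is controllable.

The main example is the pure integrator chain
$$\dot z_i=z_{i+1}\quad(i<r),\qquad \dot z_r=u.\tag{2}$$

**Definition 1.** The origin of a continuous closed loop is *locally finite-time stable* if it is Lyapunov stable and all solutions starting in some neighborhood reach it in finite time. The property is *global* if that neighborhood is $\mathbb R^r$. The origin is *fixed-time stable* if, in addition, one constant bounds all the reaching times.

**Definition 2.** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. A feedback $k$ *has modulus $\omega$* on a set if $|k(x)-k(x')|\le\omega(|x-x'|)$ there.

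Every modulus is subadditive, and $\omega(s)/s$ is nonincreasing. We ask which moduli a finite-time or fixed-time stabilizer can have near the origin.

### B. Motivation

If a stabilizer of (1) has modulus $\omega$, then $|\dot x|\le C\omega(|x|)$ near the origin. Reaching the origin in finite time therefore requires
$$\int_0^1\frac{ds}{\omega(s)}<\infty.\tag{O}$$
For $\dot z=u$ this is sufficient, with $u=-\omega(|z|)\operatorname{sign}z$.

An informal calculation suggests that longer chains need more. Designs based on dilations behave at each scale like $u=-\sum_i l_i\lambda^{r+1-i}z_i$, which spends a gain of order $\lambda^r$ to obtain a rate of order $\lambda$. The gain available at scale $s$ is $\omega(s)/s$. For $\omega(s)=s\log^p(1/s)$, this leads to the requirement $p>r$, whereas (O) asks only for $p>1$.

### C. Contribution

We prove three results.

- Under (H1), condition (O) is necessary and sufficient for local finite-time stabilization with modulus $\omega$. For linear systems the stabilization is global (Theorem 1).
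- For controllable linear systems, a large Lipschitz constant $K$ allows an asymptotic rate proportional to $K$, with a prefactor depending on $K$ (Theorem 2).
- For the double integrator, a locally bounded settling time requires exactly an additional factor $\log^*(1/s)$ in (O) (Theorem 3).

The mechanism is that near the $z_r$-axis a gain $K$ does produce a rate $K$. We steer the direction of the state into this corridor as it crosses a sequence of nested ellipsoids. Some trajectories miss the corridor, but none misses it in more than one complete stage.

Defining a feedback from an embedded family of open-loop trajectories is an idea taken from Coron's time-varying constructions [16]. The variable $x+\Psi(v)$ of Section IV-B is used in [1] for power laws. For observers, a different reduction of high-gain powers, by dynamic extension, is given in [17].

## III. Controller design

### A. Useful definitions and lemmas

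Heymann's lemma [18] states that, if $(A,B)$ is controllable, then $(A+BF_0,Bb_0)$ is controllable for some matrix $F_0$ and vector $b_0$. This reduces (1) to a single input. Put the linear part in Brunovský form, straighten the input field by coordinates tangent to the identity, and absorb the last component of the drift in the control. Near the origin we obtain
$$\dot z=Jz+e_ru+R(z),\qquad R(0)=0,\quad DR(0)=0,\quad R_r=0,\tag{3}$$
where $Jz=(z_2,\dots,z_r,0)^T$. For a linear system these transformations are linear and $R=0$.

Locally, the transformations change a modulus $\omega(d)$ into $C(d+\omega(d))$. Condition (O) is insensitive to constant factors and implies $d=o(\omega(d))$ as $d\to0$. It is therefore enough to treat (3). The case $r=1$ was settled above, so let $r\geq2$.

Choose a row $F$ such that $A_0=J+e_rF$ has distinct eigenvalues in $-1+2\pi i\mathbb Z$. Then $e^{A_0}=e^{-1}I$. Choose an inner product, with norm $\|\cdot\|$, in which $A_0+I$ is skew-symmetric and $\|e_r\|=1$. Let $\mathbb B$ and $\mathbb S$ be its closed unit ball and unit sphere, and set $[R]=\sup_{2\mathbb B}\|DR\|$. Constants $C,\varepsilon>0$ may change from line to line. They never depend on $R$ or on a modulus.

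We use the dilations
$$\Delta_{\rho,\mu}=\rho\operatorname{diag}(1,\mu,\dots,\mu^{r-1}).$$
With $\Delta=\Delta_{\rho,\mu}$, the substitution $z(t)=\Delta\tilde z(\mu t)$, $u=\rho\mu^r\tilde u$ preserves the form (3), with remainder $\tilde R=\mu^{-1}\Delta^{-1}R\circ\Delta$. If $\Delta\mathbb B\subset\mathbb B$ and $1\le\mu\le2$, then $[\tilde R]\le C[R]$. A feedback $\tilde k$ is *transported* to $\rho\mu^r\tilde k(\Delta^{-1}z)$. In particular $F$ is transported to $F_\mu=\mu^rF\Delta_{1,\mu}^{-1}$.

**Definition 3.** Let $\Delta=\Delta_{\rho,\mu}$ satisfy $\Delta\mathbb B\subset\operatorname{int}\mathbb B$. A *shell of ratio $(\rho,\mu)$* is a Lipschitz feedback $k$ on $\mathbb B\setminus\operatorname{int}\Delta\mathbb B$ such that:

1. $k=Fz$ near $\mathbb S$, and $k=F_\mu z$ near $\Delta\mathbb S$;
2. every point of its domain lies on a trajectory going from $\mathbb S$ to $\Delta\mathbb S$ in finite time.

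Its *transition map* is the homeomorphism $h$ of $\mathbb S$ for which the trajectory entering at $\theta$ exits at $\Delta h(\theta)$. We call $h(\theta)$ the *exit direction*. Given a modulus $\Omega$, the shell is *$(C,\Omega)$-regular* if
$$|k(z)-k(z')|\le C\big(d+\Omega(d)\big),\qquad d=|z-z'|,$$
whenever the segment $[z,z']$ lies in its domain.

We always take $[R]$ small enough that trajectories cross both boundaries inward. Shells are *stacked* by transporting the second one into the inner ellipsoid of the first. Ratios then multiply and transition maps compose. By convexity, a segment meets each shell in at most two subsegments. Hence the finite stacks used below preserve regularity, with a larger $C$.

We need two facts from [19, Chapters 2 and 8]. Embeddings of a compact manifold form a $C^1$-open set. An orientation-preserving diffeomorphism between open subsets of a sphere agrees, near any given point, with a diffeomorphism of the sphere that is smoothly isotopic to the identity.

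**Lemma 1 (steering directions).** *Let $h_0$ be a diffeomorphism of $\mathbb S$ smoothly isotopic to the identity, and let $\mu\in\{1,2\}$. There are $C,\varepsilon,\rho>0$ with the following property. If $[R]\le\varepsilon$ and $h$ is $\varepsilon$-close to $h_0$ in $C^1$, then $h$ is the transition map of a shell of ratio $(\rho,\mu)$. Its crossing times and its Lipschitz constant along segments are at most $C$. For $\mu=1$, one choice of $C,\varepsilon,\rho$ serves for all rotations $h$.*

*Proof.* Suppose first that $h$ is close to the identity and $\mu$ is close to $1$. By controllability there is a smooth $\kappa:[0,1]\to\mathbb R^r$, vanishing near both ends, with
$$\int_0^1e^{A_0(1-t)}e_r\kappa(t)^T\,dt=I.$$
Let $\chi$ be smooth, equal to $0$ near $t=0$ and to $1$ near $t=1$. Starting from $\theta\in\mathbb S$, apply
$$u=\big((1-\chi(t))F+\chi(t)F_\mu\big)z+\kappa(t)^T\xi .$$
For $R=0$ and $\mu=1$, the endpoint is $e^{-1}\theta+\xi$. For small $[R]$ and $|\mu-1|$, the endpoint map is $C^1$-close to this one, with $\xi$ in a fixed small ball. The implicit function theorem gives a $C^1$-small function $\xi(\theta)$ for which the endpoint is $\Delta_{1/e,\mu}h(\theta)$.

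The resulting trajectories $Z(t,\theta)$ are $C^1$-close to the embedding $e^{A_0t}\theta$ of $[0,1]\times\mathbb S$. Thus $Z$ is a diffeomorphism onto the region between $\mathbb S$ and $\Delta_{1/e,\mu}\mathbb S$, and the derivative of its inverse is uniformly bounded. Setting $k(Z(t,\theta))=u(t,\theta)$ defines the required shell.

In general, the isotopy factors $h_0$ into finitely many maps close to the identity. Add the factor $hh_0^{-1}$, split $\mu$ into equally many factors close to $1$, and stack the shells. Every rotation is a product of the same number of small rotations, which gives the last assertion. ∎

**Lemma 2 (focusing).** *There are a nonempty open set $U\subset\mathbb S$ and $C,\varepsilon,\rho>0$ with the following property. Let $[R]\le\varepsilon$, let $\Omega$ be a modulus, and let $0<m\le\varepsilon$ satisfy $\int_m^1ds/\Omega(s)\le\varepsilon$. Then some $(C,\Omega)$-regular shell of ratio $(\rho,1)$, with crossing times at most $C$, maps $U$ to a set of diameter at most $Cm$.*

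*Proof.* We fix small parameters $\eta,\nu,\delta,\varepsilon$ in this order.

*Step 1: Flattening one coordinate.* Since $A_0$ is invertible, the first entry of $F$ is nonzero. Hence there is $z^0$ with $\|z^0\|=1/2$, $Fz^0=0$ and $z_2^0>0$. Take smooth functions $\chi,\phi$ with values in $[0,1]$ such that:

- $\chi=1$ within distance $\eta$ of $z^0$, and $\chi=0$ beyond distance $2\eta$;
- $\phi$ is supported in $(0,\nu)$ and has integral $\nu/2$.

Let $q$ be the convolution of $\operatorname{sign}(s)\min(\eta,\Omega(|s|))$ with an even nonnegative mollifier supported in $[-m/2,m/2]$. It is smooth, odd, nondecreasing and bounded by $\eta$. It has modulus $2\Omega$, and $q(s)\ge\frac12\min(\eta,\Omega(s))$ for $s\geq m$. On $1/4\le\|z\|\le1$, put
$$k_0=(1-\chi)Fz,\qquad k=k_0-\chi\,\phi(z_1-z_1^0)\,q(z_r-z_r^0).$$

Both feedbacks differ from $Fz$ by $O(\eta)$. For small $\eta$ and $[R]$, the norm $\|z\|$ decreases at rate at least $1/8$. Both are therefore shells with bounded crossing times, and $k$ is $(C,\Omega)$-regular. The time between the first and last visits of a trajectory to $\operatorname{supp}\chi$ is $O(\eta)$. We may thus fix $\eta$ so that $z_2^0/2\le\dot z_1\le2z_2^0$ throughout that time.

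Give the hyperplane $\Sigma=\{z_1=z_1^0\}$ the coordinates
$$\zeta=(z_i-z_i^0)_{2\le i<r},\qquad s=z_r-z_r^0.$$
The flow of $k_0$ defines two charts $\alpha,\beta$ of $\mathbb S$ onto a fixed neighborhood of $0\in\Sigma$. They send the entry direction and the exit direction of a trajectory to its intersection with $\Sigma$. They do not depend on $\nu$ or $q$. As $[R]\to0$, they converge in $C^1$ to the charts $\alpha_0,\beta_0$ of the case $R=0$.

Locally, the transition map of $k$ is $\beta^{-1}P\alpha$. Here $P=(Q,X)$ follows $k$ from $\Sigma$ to $z_1=z_1^0+\nu$ and returns to $\Sigma$ along $k_0$. For small $\nu$, both motions take place where $\chi=1$. With $z_1$ as independent variable, the return preserves $s$, and the forward motion satisfies
$$\frac{ds}{dz_1}=-\frac{\phi\,q(s)}{\dot z_1}.\tag{4}$$

The matrix of the forward variational equation is uniformly bounded, apart from the nonpositive diagonal term $-\phi q'/\dot z_1$. The derivative of the flow is therefore uniformly bounded. Since the equations for $\zeta$ do not contain $q$, we get $\|DQ-D\zeta\|\le C\nu$.

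Thus $\Phi=(Q,s)$ fixes $0$ and is $O(\nu)$-close to the identity in $C^1$. The map $P\Phi^{-1}$ preserves $\zeta$ and does not increase $|s|$. If $|s|\le\delta$, it reduces $|s|$ to at most $m$. This follows from (4) once $\delta$ and $\varepsilon$ are so small that
$$\int_m^\delta\frac{ds}{q(s)}\le\frac{2\delta}{\eta}+2\varepsilon\le\frac{\nu}{4z_2^0}.$$

*Step 2: Repetition.* Let $\pi$ be a signed cyclic permutation of the $r-1$ coordinates of $\Sigma$, with determinant $1$. The transition map $\beta_0^{-1}\alpha_0$ preserves orientation, hence so does $\alpha_0^{-1}\pi\beta_0$. Near $\beta_0^{-1}(0)$, the latter agrees with a fixed diffeomorphism $h_0$ isotopic to the identity.

Let $\beta'$ be a chart $C^1$-close to $\beta_0$. For small $\nu$ and $[R]$, a cut-off extends $\alpha^{-1}\Phi^{-1}\pi\beta'$ from a fixed neighborhood of $\beta_0^{-1}(0)$ to a map as close to $h_0$ as Lemma 1 requires. Place the corresponding shell before that of Step 1. In the charts $\beta'$ and $\beta$, the pair acts on $[-\delta,\delta]^{r-1}$ as $P\Phi^{-1}\pi$.

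Stack $r-1$ such pairs. Use $\beta'=\beta_0$ for the first, and the preceding exit chart for each of the others. All ratios are fixed in advance, so the remainder seen by each shell is known beforehand. The stack maps the cube into $[-m,m]^{r-1}$. Take $U=\beta_0^{-1}((-\delta,\delta)^{r-1})$. ∎

**Lemma 3 (a fast corridor).** *There are a nonempty open set $O\subset\mathbb S$ and $C,\varepsilon>0$ with the following property. If $[R]\le\varepsilon$, then for every modulus $\Omega$ and every $\rho\le1/8$ there is a $(C,\Omega)$-regular shell of ratio $(\rho,1)$, with crossing times at most $2\ln(1/\rho)$. Every trajectory whose exit direction is in $O$ crosses it in time at most*
$$C+2\int_\rho^1\frac{ds}{\Omega(s)}.$$

*Proof.* Write $\ell=\|z\|$, $c=\langle z,e_r\rangle/\ell$ and $N=\|A_0+I\|+1$. Take smooth functions with values in $[0,1]$: $\chi$ vanishes on $(-\infty,0]$ and equals $1$ on $[1/2,\infty)$, while $\vartheta$ vanishes on $[0,3/2]$ and equals $1$ on $[2,\infty)$. Set
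$$k=Fz-\chi(c)\psi(\ell),\qquad
\psi(\ell)=\vartheta(1/\ell)\Big[2N\ell\,\vartheta(\ell/\rho)+\Omega(\ell)\,\vartheta\big(\ell/(2\rho)\big)\Big].$$

The correction $\chi\psi$ is bounded by $C(\ell+\Omega(\ell))$, and its gradient by $C(1+\Omega(\ell)/\ell)$. For two points at distance at least half their larger norm, use the first bound. Otherwise integrate the second along the segment. This proves regularity.

For $[R]\le1/2$, differentiation gives
$$\dot\ell\le-\ell/2-\chi\psi c,\qquad
\dot c\le N-\chi\frac{\psi}{\ell}(1-c^2).\tag{5}$$
Since $\chi c\geq0$, the first inequality bounds all crossing times. By the second, $\dot c<0$ when $c=1/2$ and $2\rho\le\ell\le1/2$. A trajectory with $c>1/2$ at $\ell=2\rho$ therefore had $c>1/2$ throughout that range. It satisfied $\dot\ell\le-\Omega(\ell)/2$ on $[4\rho,1/2]$, which gives the stated time.

After scaling by $\rho$, the feedback on $\rho\le\ell\le2\rho$ is independent of $\rho$ and $\Omega$. Let $O$ be a small ball around the exit direction of the trajectory through $2\rho e_r$ for $R=0$. By continuous dependence, when $[R]$ is small every trajectory exiting through $O$ has $c>1/2$ at $\ell=2\rho$. ∎

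### B. Finite-time stabilization with a prescribed modulus

**Theorem 1.** *Assume (H1), and let $\omega$ be a modulus. System (1) has a locally finite-time stabilizing static feedback with modulus $\omega$ near the origin if and only if (O) holds. The feedback can be chosen locally Lipschitz away from the origin. For linear systems, including (2), it can be chosen globally finite-time stabilizing.*

*Proof.* Necessity was shown in Section II-B. Assume (O) and consider (3).

*Step 1: One block.* Fix disjoint open balls $O^-,O^+\subset O$. Take a conformal flow on $\mathbb S$ with its source in $O^-$ and its sink at another point, in $U$. Its map $h_0$ at a large time sends $\mathbb S\setminus O^-$ into $U$.

Suppose that $[R]$ and $\int_0^1ds/\Omega$ are at most a sufficiently small $\varepsilon$. Stack four shells, from the outside inward:

1. the shell of Lemma 1 for $h_0$, with $\mu=2$;
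2. the focusing shell of Lemma 2;
3. a shell of Lemma 1 realizing a rotation;
4. the corridor of Lemma 3.

The first three have fixed ratios, so we may choose the corridor first, with any $\rho\le1/8$. The preimage of $O^+$ under its transition map contains a ball. Choose $m$ in Lemma 2 so small that a rotation carries the image of $U$ into this ball, and use that rotation in the third shell.

We obtain a $(C,\Omega)$-regular shell, called a *block*, of ratio $(\rho',2)$. Here $\rho'$ is as small as we wish and $C$ is independent of $\rho'$. The block has two properties:

- **(a)** its transition map sends $\mathbb S\setminus O^-$ into $O^+$;
- **(b)** trajectories with exit direction in $O$ cross it in time at most $C$.

*Step 2: Assembly.* Fix this $C$. For $j\geq0$, put
$$E_j=\Delta_{s_j,2^j}\mathbb B,\qquad M_j=2^{j+3}2^{jr}C,\qquad
\Omega_j(s)=\frac{\omega(s_js)}{M_js_j}.$$
For every sufficiently small $s_j>0$, the following conditions hold:

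- the remainder in the coordinates of $E_j$ satisfies $[R_j]\le\varepsilon$, because $DR(0)=0$;
- $\int_0^1ds/\Omega_j=M_j\int_0^{s_j}ds/\omega\le\varepsilon$;
- $\operatorname{diam}E_j\le2^{-j}$, and $M_jd\le\omega(d)$ for $d\le\operatorname{diam}E_j$.

Choose such an $s_0$. Given $s_j$, transport a block for $\Omega_j$ into $E_j$, taking $\rho'$ so small that $s_{j+1}=\rho's_j$ meets the next set of conditions. Put $k=Fz$ outside $E_0$. This defines a feedback that is locally Lipschitz away from $0$.

Along a segment of length $d$ in block $j$, it varies by at most
$$C2^{jr}\big(d+\omega(d)/M_j\big)\le2^{-j-2}\omega(d).$$
A segment in $E_0\setminus\{0\}$ meets each block in at most two pieces. Summing over $j$ bounds the variation by $\omega(d)$. Since $r\geq2$, approximation gives the same bound for all pairs of points of $E_0\setminus\{0\}$. Thus $k$ extends to $E_0$ with modulus $\omega$. It is linear on each $\partial E_j$, hence vanishes somewhere on it, and so $k(0)=0$.

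*Step 3: Convergence.* The ellipsoids $E_j$ are forward invariant and shrink to $0$, which proves Lyapunov stability.

A trajectory starting in $E_0\setminus\{0\}$ crosses all subsequent blocks. Let $\theta_j$ be its exit directions. If some $\theta_j$ is outside $O^-$, then (a) and $O^+\cap O^-=\emptyset$ put all later ones in $O^+$. Consequently **at most one $\theta_j$ lies outside $O$**.

By (b), the trajectory crosses block $j$ in time at most $C2^{-j}$, except possibly for its starting block and one other. Each exceptional crossing takes finite time, so the total time is finite. If $R=0$, every trajectory reaches $E_0$ in finite time, and the result is global. ∎

**Remark 1.** The exceptional crossings can be long, so the proof gives no local bound on the settling time. Theorem 3 and Section V show that, for the double integrator and some moduli satisfying (O), no feedback has such a bound.

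## IV. Discussion of special cases

### A. Lipschitz controller with decay rate proportional to its gain

**Theorem 2.** *Let $(A,B)$ be controllable. There are $c,K_0>0$ such that, for every $K\geq K_0$, some globally $K$-Lipschitz static feedback for $\dot x=Ax+Bu$ gives*
$$|x(t)|\le C_Ke^{-cKt}|x(0)|\qquad(t\geq0)$$
*for all initial states, with a constant $C_K$ depending on $K$.*

*Proof.* It suffices to treat (2) with $r\geq2$ and Lipschitz constant $CK$. Build a block as in Step 1 above, with the following choices:

- $\mu=1$ in the first shell;
- $\Omega(s)=Ks$ and $m=e^{-\varepsilon K}$ in the focusing shell;
- $\Omega(s)=aKs$ and $\rho=e^{-aK}$ in the corridor, where $0<a\le1$.

Property (b) holds by Lemma 3. The corridor, extended by $Fz$, has Lipschitz constant $C(1+aK)$, and the trajectory ending at the center of $\rho O^+$ crosses it in time at most $C$. By Gronwall's inequality, the preimage of $O^+$ contains a ball of radius at least $\rho e^{-C(1+aK)}$. For a fixed small $a$ and all large $K$, this exceeds the diameter $Cm$ of Lemma 2. Hence (a) can also be arranged.

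Repeat this block at all scales, inward and outward, by homothety, and put $k(0)=0$. The feedback is globally $CK$-Lipschitz. Each block reduces $\|z\|$ by a factor of at least $e^{aK}$. As in Step 3, a trajectory crosses all but two blocks in time at most $C$. Those two take at most $C+2aK$ each. The estimate follows. ∎

**Remark 2.** The order $K$ is optimal, since $|\dot x|\le(|A|+|B|K)|x|$. For a linear feedback of norm $K$ on (2), the product of the eigenvalues has absolute value at most $K$. Its decay rate is therefore at most $K^{1/r}$.

### B. Fixed-time controller for the double integrator

Consider $\dot x=v$, $\dot v=u$, and write $z=(x,v)$. Define
$$p_0=1,\qquad p_{n+1}=2^{p_n},\qquad \log^*t=\min\{n:p_n\geq t\}.$$

**Theorem 3.** *For a modulus $\omega$, the following are equivalent.*

1. $\displaystyle\int_0^1\frac{\log^*(1/s)}{\omega(s)}\,ds<\infty$.
2. *Some continuous static feedback, with modulus $\omega$ near the origin, makes the double integrator fixed-time stable.*
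3. *Some such feedback makes it locally finite-time stable, with a settling time bounded near the origin.*

Put $v_k=2^{-k}$ and $K_k=\omega(v_k)/v_k$. Then $K_k\le K_{k+1}\le2K_k$, and condition 1 is equivalent to
$$\sum_{k\geq2}\frac{\log^*k}{K_k}<\infty.\tag{6}$$
Clearly 2 implies 3.

*Proof that 1 implies 2.* The controller drives the state toward a braking curve. At each velocity $v_k$ the braking is weakened, which lets the state approach the curve.

*Step 1: The braking law.* Let $D_k=3\max\{p_n:p_n\text{ divides }k\}$. Counting multiples gives $\sum_{k\le N}D_k\le3N(1+\log^*N)$. Summing over dyadic ranges, (6) and the monotonicity of $K_k$ give $\sum_kD_k/K_k<\infty$. Fix $k_*\geq2$ such that $K_k\geq16D_k$ for $k\geq k_*$. For these $k$, define
$$
(c_k,G_k)=
\begin{cases}
\big(K_k2^{-D_k}v_k,\ \{v_k\}\big),&2^{D_k}\le K_k,\\
\big(v_k,\ [v_k,(1+2D_k/K_k)v_k]\big),&2^{D_k}>K_k.
\end{cases}
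$$
In both cases $v_k\le c_k\le K_kv_k/8$ and $K_kv_k/c_k\le2^{D_k}$. For $0\le v\le1$, set
$$b(v)=\min\Big\{\omega(v/8),\ \inf_{k\geq k_*}\big[c_k+\omega(\operatorname{dist}(v,G_k))\big]\Big\}.$$

This function has modulus $\omega$. Its $k$th term matters only on $(\frac89v_k,\frac97v_k)$, and these intervals are disjoint. Hence $b>0$ on $(0,1]$, $b=c_k$ on $G_k$, and $b\geq c_k$ on $[v_k,\frac54v_k]$. Moreover,
$$\int_0^1\frac{dv}{b(v)}\le\int_0^1\frac{dv}{\omega(v/8)}
+\sum_{k\geq k_*}\frac{2D_k+2\ln(1+2^{D_k})}{K_k}<\infty.$$

Put $b(v)=b(1)v^{3/2}$ for $v\geq1$, and extend $b$ as an odd function. Define
$$T_b=\int_0^\infty\frac{dv}{b(v)}<\infty,\qquad \Psi(v)=\int_0^v\frac{s\,ds}{b(s)}.$$
The function $\Psi$ is odd, increasing and unbounded, and $\Psi(v)\le C\min(v,\sqrt v)$ for $v\geq0$. In this proof, constants may depend on $\omega$.

*Step 2: The feedback.* Let $\sigma=\sigma(x,v)$ be the unique solution of $x+\sigma+\Psi(v+\sigma)=0$. It is nonincreasing in each variable, and $\sigma(x+t,v+t)=\sigma(x,v)-t$. It is therefore $1$-Lipschitz. Set
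$$u=-b(v)+w,\qquad w=2\omega(|\sigma|)\operatorname{sign}\sigma+\sigma^3.\tag{7}$$
Near the origin this has modulus $7\omega$. Carrying out the construction with $\omega/7$ gives modulus $\omega$.

The gap $y=-x-\Psi(v)$ satisfies
$$y=\sigma+\Psi(v+\sigma)-\Psi(v),\qquad
\dot y=-\frac{v}{b(v)}\,w\quad(v\neq0).\tag{8}$$
Thus $y$ and $\sigma$ have the same sign, and $|\sigma|\le|y|$. Zeros of $v$ are isolated while $y\neq0$, so $|y|$ is nonincreasing along every solution. Once $y=0$, we have $\dot v=-b(v)$, and the origin is reached within time $T_b$.

By symmetry it remains to consider $y>0$. While $v<0$, both $y$ and $|\Psi(v)|$ decrease. While $v>0$, their sum is $-x$, which also decreases. Hence the proper, positive definite function $|y|+|\Psi(v)|$ is nonincreasing. This gives stability and boundedness. We now bound the time during which $y>0$.

*Step 3: Reduction to an integral.* Suppose $v>0$ and $2\omega(\sigma)+\sigma^3<2b(v)$. Then $\sigma<v$ if $v\le1$, and $\sigma\le C\sqrt v$ if $v\geq1$. By (8), the state lies in
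$$E=\{v>0,\ y<C_1\min(v,\sqrt v)\}$$
for a fixed $C_1$. Outside $E$ we therefore have $\dot v>0$ and $\dot v\geq|b(v)|$. Unless $y$ vanishes first, the solution is in $E$ at some time $t_0\le2T_b$. It cannot leave $E$ while $y>0$, since $v$ increases at the boundary and $y$ does not.

In $E$, equation (8) gives $1=-\dot v/b(v)-\dot y/v$. The remaining time with $y>0$ is thus at most
$$T_b+\int\frac{|dy|}{v}.\tag{9}$$

Let $k_0\geq k_*$ be the least index with $2v_{k_0}\le v(t_0)$. For $k\geq k_0$, let $t_k$ be the first later time at which $v=v_k$. If $y$ vanishes earlier, or that level is never reached, the estimates below simply stop at that stage.

The part of the integral before $t_{k_0}$ is uniformly bounded. If $k_0>k_*$, it is at most $y(t_0)/v_{k_0}\le4C_1$. If $k_0=k_*$, it is at most $\int_0^\infty dy/\max(v_{k_*},y^2/C_1^2)$.

*Step 4: The gap at time $t_k$.* We claim that
$$y(t_k)\le3\cdot2^{-D_k}v_k.\tag{10}$$
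If $v\in G_k$ and $\sigma\le v_k/8$, then $\Psi'\le5/4$ on $[v,v+\sigma]$, and (8) gives $y\le3\sigma$. When $v$ first reaches $\max G_k$ from above, we must have $2\omega(\sigma)\le c_k$. Therefore $\sigma\le c_k/K_k\le v_k/8$ and $y\le3c_k/K_k$. This proves (10) when $G_k$ is a point.

Otherwise $y\le3v_k/K_k\le v_k/8$ from then on. While $v\in G_k$, equation (8) gives $\dot y\le-\frac23K_ky$. Since $\dot v\geq-v_k$ there, crossing $G_k$ takes time at least $2D_k/K_k$. This proves (10) in the second case.

*Step 5: Summation.* Starting at $k_0$, pass repeatedly from $k$ to $k+p$, where $p=D_k/3$. By (10), the interval $[t_k,t_{k+p}]$ contributes at most
$$y(t_k)/v_{k+p}\le3\cdot2^{-2p}$$
to the integral in (9). Since $p_n$ divides $p_{n+1}$, the step $p$ never decreases, and the value $p_n$ is used at most $p_{n+1}=2^{p_n}$ times. The total is at most $3\sum_n2^{-p_n}\le3$. If all the $t_k$ occur, then $y(t_k)\to0$. Thus (9) is uniformly bounded, which proves fixed-time stability. ∎

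The converse uses a counting lemma.

**Lemma 4.** *Let $d_1,\dots,d_n\geq0$ satisfy*
$$\sum_{k=i}^n2^{-\max_{i\le j\le k}(d_j+j-k)}\le M\qquad(1\le i\le n).\tag{11}$$
*If $n$ is large enough in terms of $M$, then $\sum_jd_j\geq\frac1{32}n\log^*n$.*

*Proof.* Put $L=\log^*n$. We may assume $\sum_jd_j\le nL$. Take an integer $m\geq L$ with $W=4^m\le n$. The indices contain at least $n/(2W)$ disjoint windows of length $W$.

Apply (11) with $i$ the first index of a window. At most $M2^m\le W/2$ of its indices $k$ have a maximum that is at most $m$. Every other index satisfies $0\le k-j<d_j-m$ for some $j$ in the window, and each such $j$ accounts for at most $d_j$ indices. So in each window the terms $d_j>m$ sum to at least $W/2$.

At most $n/(4W)$ windows contain a term larger than $4LW$. Also $4LW\le2^{2^m}$ for large $L$. Hence
$$\sum_{j:\ m<d_j\le2^{2^m}}d_j\geq n/8.$$
Use $m=p_s$ for the even integers $s\in[\log^*L,L-3]$. The ranges $(p_s,p_{s+2}]$ are disjoint, and there are at least $L/4$ of them for large $L$. ∎

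*Proof that 3 implies 1.* Let $T$ bound the settling time near the origin. By (O), $\sum1/K_k<\infty$. Since $K_k$ is nondecreasing, $K_k\geq k$ for large $k$.

There are no other equilibria near $0$, so $u(x,0)$ has a constant sign for small $x<0$. If it were negative, a solution starting at such a point would stay in $v\le0$ and could not converge. Thus $u(x,0)>0$ for small $x<0$. The hypotheses are invariant under replacing $u(z)$ by $-u(-z)$, so we may use this symmetry freely.

For large $N$, put
$$S=\lfloor\tfrac12\log_2N\rfloor,\qquad \epsilon=2^{-S},\qquad K=K_{2N}\geq\epsilon^{-2}.$$
We show that, for $N\le\ell\le2N-S$, every inward crossing of the annulus $2^{-\ell-S}\le|z|\le2^{-\ell}$ takes a time
$$\tau\geq c\,S\log^*S/K,\tag{12}$$
with an absolute constant $c>0$.

*Step 1: A fast crossing requires strong braking.* Rescale the state by $2^\ell$, leaving time unchanged. On the unit disc,
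$$|u(z)-u(z')|\le K(|z-z'|+\epsilon).$$
If $\tau>\epsilon$, then $K\tau>2^S$ and (12) holds. Otherwise $|x|\le2\epsilon$ throughout the crossing. By symmetry, $v$ goes from above $1/2$ to at most $\epsilon$.

Put $H(v)=4\epsilon-u(0,v)/K$. Along the crossing, $-\dot v\le K(H(v)-\epsilon)$. Therefore
$$H\geq\epsilon\ \text{ on }[\epsilon,1/2],\qquad \int_\epsilon^{1/2}\frac{dv}{H(v)}\le K\tau.$$
We also have $H(v)\le v+5\epsilon$, $|H(v)-H(v')|\le|v-v'|+\epsilon$, and
$$u(x,v)\le-K\big(H(v)-|x|-5\epsilon\big).\tag{13}$$

Let $n=\lfloor S/2\rfloor$. For $1\le k\le n$, let $h_k$ be the minimum of $H$ on $I_k=[2^{-k-1},2^{-k}]$, and write $h_k=2^{-k-d_k}$. Then $d_k\geq0$. Integrating from a minimum point toward the farther end of $I_k$ gives
$$\int_{I_k}\frac{dv}{H}\geq\int_0^{2^{-k-2}}\frac{ds}{2h_k+s}
=\ln(1+2^{d_k-3})\geq\frac{d_k}{8}.$$
Consequently
$$\sum_{k=1}^nd_k\le8K\tau.\tag{14}$$

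*Step 2: Strong braking delays solutions that start from rest.* Fix $i\le n$ and put $a_k=\frac12\min(h_i,\dots,h_k)$ for $i\le k\le n$. The sum in (11) equals $2\sum_{k=i}^n2^ka_k$. Terms with $a_k<6\epsilon$ contribute at most $1$ to it for large $N$. If other terms exist, let $m$ be the last index with $a_m\geq6\epsilon$, and redefine $a_{m+1}=0$.

Consider a solution starting at $(-a_i,0)$. Until $x$ reaches $0$, which happens by time $T$, we have $v\geq0$ and $|x|$ is nonincreasing. Once $|x|\le a_k$, with $k\le m$, inequality (13) gives
$$\dot v\le-K\epsilon\qquad\text{for }2^{-k-1}\le v\le2^{-i}.$$
Taking $k=i$ shows that $v$ never exceeds $2^{-i-1}$. For general $k$, the velocity falls to at most $2^{-k-1}$ within time $1/(K\epsilon)\le\epsilon$, and then stays at or below that level. During this fall, $x$ moves by at most $\epsilon$.

Going from $|x|=a_k$ to $|x|=a_{k+1}$ therefore takes time at least $2^{k+1}(a_k-a_{k+1}-\epsilon)$. Summation by parts gives
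$$T\geq\sum_{k=i}^m2^ka_k-1.$$
Thus (11) holds with $M=2T+3$. Lemma 4 and (14) now prove (12).

*Step 3: Summation over scales.* A fixed nonzero solution converging to the origin crosses $\lfloor N/S\rfloor$ such annuli between radii $2^{-N}$ and $2^{-2N}$. Since $\log^*S\geq\log^*N-2$ for large $N$, this takes time at least $c'N\log^*N/K_{2N}$. These times are summable over $N=2^j$. By monotonicity of $K_k$, this is (6). ∎

**Remark 3.** Controller (7) accepts a sign correction of the kind used in [11]. For $\ddot x=\varphi(t)+u$ with $|\varphi|\le\bar\varphi$, add $\bar\varphi\operatorname{sign}\sigma$ to (7). For $\sigma\neq0$, the convergence proof used only the lower bound $w\operatorname{sign}\sigma\geq2\omega(|\sigma|)+|\sigma|^3$. On $y=0$, equation (8) forces $\dot v=-b(v)$. Hence all Filippov solutions converge in fixed time, with the minimal discontinuity amplitude $\bar\varphi$ at the origin. An uncertain input gain is not covered.

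## V. Examples

Theorems 1 and 3 give the following answers.

| $\omega(s)$ near $0$ | Finite time, any order | Fixed time, order two |
|---|---|---|
| $s\log^p(1/s)$, $0\le p\le1$ | impossible | impossible |
| $s\log^p(1/s)$, $p>1$ | possible | possible |
| $s\log(1/s)\,(\log\log(1/s))^2$ | possible | possible |
| $\sum_{n\geq1}n^2\min(p_ns,1/p_n)$ | possible | impossible |

The last function is a convergent sum of concave functions, hence a modulus. It has $K_k\geq n^2p_n$ for $k\geq2p_{n-1}$, and $K_k\le Cn^2p_n$ for $k\le p_n$. The sum of $1/K_k$ over $2p_{n-1}\le k<2p_n$ is therefore of order $n^{-2}$. On this range $\log^*k=n+O(1)$, so (O) holds and (6) fails. With this modulus the double integrator can be stabilized in finite time, but every such stabilizer has a settling time that is unbounded in each neighborhood of the origin.

## VI. Conclusions

For smooth control-affine systems with controllable linearization, Osgood's test is the only restriction on the modulus of continuity of a local static finite-time stabilizer. For the double integrator, requiring a locally bounded settling time adds exactly an iterated logarithm to the test. The controllers of Theorems 1 and 2 use exact knowledge of the plant, and no robustness to noise or perturbations is claimed for them. The sharp fixed-time condition for chains of order $r\geq3$ is not determined here.
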